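# SMALL SCRAMBLED HADAMARD BLOCKS ARE UNIVERSAL, BUT NOT FOR ℓ1 MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scrambled block Hadamard ensemble senses an $N$-pixel image through a random permutation and $B\times B$ Hadamard blocks. We ask how many measurements it needs to recover a fixed $K$-sparse signal in the worst orthonormal basis. The answer depends on the decoder. Basis pursuit needs $\Omega(\min\{N,KN/B\})$ measurements. So does every $\ell_p$ decoder, $0\le p\le1$, whose weights are chosen before the operator is drawn: even the sparsest solution can be wrong. For the best decoder the product becomes a sum, $K+B+N/B$, up to logarithmic factors. This rate is attained by solving polynomially many linear programs. At a fixed sampling rate of at most $1/32$ and with $K\asymp N/\log^2N$, the smallest usable block size is $(\log N)^{2+o(1)}$, whereas basis pursuit requires $B=\Omega(N/\log^2N)$.

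***Index Terms***— Compressed sensing, Hadamard transform, universality, lower bounds, leverage scores

## 1. INTRODUCTION

Gan, Do and Tran [1] proposed the scrambled block Hadamard ensemble (SBHE) as a cheap sampling operator for imaging. They stated that $O(K\sqrt{N/B}\log^2N)$ measurements allow $\ell_1$ recovery of a fixed $K$-sparse signal when the sparsifying basis is dense. They asked how small $B$ could be, and reported that density seemed unnecessary in practice. For general bases, and under assumptions on the randomizer and the transform, Do *et al.* [2] obtained $O(K(N/B)\log^2N)$.

The factor $N/B$ is clearly necessary if all sparse signals must be recovered at once, because one of them lies in a single block (compare [3]). The purpose of scrambling is to make such an alignment unlikely for a *fixed* signal. To our knowledge, it has not been determined whether the factor is then still needed. Results on signed sums of rows [4], and recent sharp results on subsampled unitary matrices [5, 6], require uniformly small entries. Adcock, Boyer and Brugiapaglia [7] compare $\ell_1$ recovery with an oracle that knows the support, but they assume random signs.

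In this paper, we show that the factor $N/B$ is unavoidable for $\ell_1$ minimization, and that a different decoder removes it. Scrambling spreads the true signal over the blocks, but it does not prevent a false explanation from concentrating in one block. A decoder that rejects such explanations pays only an additive price. For the worst orthonormal basis our bounds are as follows.

| Decoder | Necessary | Sufficient |
|---|---|---|
| $\ell_1$ | $\Omega(\min\{N,KN/B\})$ | $O(K\frac NB\log^3N)$, if $B\le\sqrt N$ |
| Best | $\Omega(K+B+N/B)$ | $O\big((K+B+\frac NB\log N)\log^2N\big)$ |

We also find how these bounds depend on the density of the basis.

Section 2 fixes the model and lists the tools. Section 3 proves the lower bounds, and Section 4 constructs the decoder. Section 5 compares the bounds, and Section 6 concludes.

## 2. BACKGROUND

Throughout, $N\ge64$ and $B,K\le N$ are powers of two. Logarithms are natural, and $c,C,C_0$ are positive absolute constants. Let $H_n$ be the orthogonal Sylvester–Hadamard matrix of order $n$. The SBHE is

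$$\Phi=\mathbf Q\mathbf W\mathbf P,\qquad \mathbf W=I_{N/B}\otimes H_B, \tag{1}$$

where $\mathbf P$ is a uniform random permutation and $\mathbf Q$ independently selects $M$ distinct rows uniformly at random. We observe $y=\Phi\Psi f$, where $\Psi$ is orthogonal and $f$ has at most $K$ nonzero entries.

Call $\Psi$ *$\mu$-dense* if $\max|\Psi_{ij}|\le\mu$, where $N^{-1/2}\le\mu\le1$. The density condition of [1] is $\mu=O(N^{-1/2})$, while $\mu=1$ allows every basis. A decoder knows $\Phi$ and $\Psi$ and may be randomized. It is *$\mu$-universal* if, for each $\mu$-dense $\Psi$ and each fixed $K$-sparse $f$, it returns $f$ with probability at least $1/2$.

We use four published results.

- **(T1)** [8] If $\xi$ has independent coordinates in $[0,1]$ and $F$ is convex and 1-Lipschitz, then $\mathbb P\{F(\xi)>\operatorname{Med}F(\xi)+t\}\le4e^{-t^2/4}$.
- **(T2)** [9] Let $Y=\sup_v|\sum_iX_i(v)|$ over a countable family, where the processes $X_i$ are independent and centered, $|X_i(v)|\le b$ and $\sum_i\mathbb EX_i(v)^2\le\sigma^2$. Then $\mathbb P\{Y>2\mathbb EY+C(\sigma\sqrt t+bt)\}\le e^{-t}$.
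- **(T3)** [10] Suppose a sum of independent positive semidefinite matrices of order at most $K$, each of norm at most $\rho$, has mean $I$. Then its spectrum lies in $[1/2,3/2]$ with probability at least $1-2Ke^{-1/(10\rho)}$.
- **(T4)** [11] Let $U$ be orthogonal with $N\max U_{uj}^2\le\nu$. From $C\nu K\log N$ independent uniform rows of $U$, basis pursuit recovers a fixed $K$-sparse vector with probability at least $3/4$.

The $M$ distinct rows in (1) can simulate $M$ independent uniform draws. Order them randomly. When $d$ distinct rows have been used, repeat a uniformly chosen one of them with probability $d/N$, and otherwise take the next unused row.

## 3. LOWER BOUNDS

### 3.1. Failure of ℓp reconstruction

For $0\le p\le1$ and weights $\omega_j>0$, put $J(g)=\sum_j\omega_j|g_j|^p$, with $0^0=0$. The weighted $\ell_p$ decoder minimizes $J(g)$ subject to $\Phi\Psi g=y$. The weights may depend on $\Psi$ but not on the draw of $\Phi$.

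Our first theorem uses only the block structure. Call a matrix $A$ a *block operator* if each of its rows is supported in one of the $N/B$ consecutive blocks of length $B$.

**Theorem 1** *Let $K\mu^2\ge2$. There is a $\mu$-dense basis $\Psi$ such that, for every $p$ and $\omega$, some fixed $K$-sparse $f$ has the following property. Let $\Phi=A\mathbf P$, where $A$ is any block operator with $M$ rows, independent of $\mathbf P$. Then, with probability at least*

$$1-\frac{8M}{N}\Big(1+\frac{32B}{K\mu^2}\Big), \tag{2}$$

*there is a vector $g$ with $\Phi\Psi g=\Phi\Psi f$ and $J(g)\le J(f)/2$.*

*Proof.* Let $L$ be the least power of two with $2L\ge\mu^{-2}$. Then $L\le\mu^{-2}\le K/2$. Define

$$\Psi=\frac1{\sqrt2}\begin{bmatrix}F&F\\G&-G\end{bmatrix},\qquad F=I_{N/(2L)}\otimes H_L,\qquad G=I_{N/K}\otimes H_{K/2}.$$

This matrix is orthogonal and $\mu$-dense.

The coefficient vector of the single-pixel image $e_i$ is $\Psi^Te_i$. For a pixel in the upper half, it has $2L$ nonzero entries, each of modulus $(2L)^{-1/2}$. For a pixel in the lower half, it has $K$ nonzero entries, each of modulus $K^{-1/2}$. Every column of $\Psi$ has $L$ nonzero entries in the upper half and $K/2$ in the lower half. Writing $\bar\omega$ for the mean weight, the averages of $J(\Psi^Te_i)$ over the two halves are therefore

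$$(2L)^{1-p/2}\bar\omega\qquad\text{and}\qquad K^{1-p/2}\bar\omega.$$

Choose a lower pixel $i_0$ such that $f=\Psi^Te_{i_0}$ has $J(f)\ge K^{1-p/2}\bar\omega$. Call an upper pixel *cheap* if $J(\Psi^Te_i)\le2(2L)^{1-p/2}\bar\omega$. There are at least $N/4$ cheap pixels.

Put $n=\lfloor K/(32L)\rfloor$. Condition on $A$ and on the set $Z$ of positions to which $\mathbf P$ sends $i_0$ and the cheap pixels. The position $t_0$ of $i_0$ is then uniform on $Z$. Within each block, partition $Z$ into at most $1+B/(n+1)$ cells of size at most $n+1$, by a rule depending only on $Z$.

For a cell $D$, let $\Pi_D$ be the orthogonal projection onto the row space of the column submatrix $A_D$. For $t\in D$, put $\ell_t=(\Pi_D)_{tt}$. The sum of $\ell_t$ over a cell is the rank of $A_D$, which is at most the number of rows of $A$ in that block. Hence

$$\sum_{t\in Z}\ell_t\le M\Big(1+\frac B{n+1}\Big).$$

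Since $|Z|\ge N/4$ and $n+1\ge K\mu^2/32$, Markov's inequality shows that $\ell_{t_0}\le1/2$ with probability at least (2).

Assume this event, and let $D$ be the cell containing $t_0$. The vector

$$h=\frac{(I-\Pi_D)e_{t_0}}{1-\ell_{t_0}}$$

satisfies $A_Dh=0$, $h_{t_0}=1$ and $\|h\|_2^2=1/(1-\ell_{t_0})\le2$. Extend $h$ by zeros and put $x'=\mathbf P^T(e_{t_0}-h)$. This image is supported on at most $n$ cheap pixels, has norm at most one, and satisfies $\Phi x'=\Phi e_{i_0}$.

Let $g=\Psi^Tx'$. Subadditivity of $J$ and Hölder's inequality give

$$J(g)\le2(2L)^{1-p/2}\bar\omega\sum_i|x_i'|^p\le2(2Ln)^{1-p/2}\bar\omega\le\tfrac12K^{1-p/2}\bar\omega,$$

because $2Ln\le K/16$ and $1-p/2\ge1/2$. ∎

The averaging of the leverage scores $\ell_t$ is a leave-one-out argument of the kind used in [12].

Note that the failure is large. For ordinary basis pursuit, every minimizer $\hat f$ has $\|\hat f\|_1\le\sqrt K/2$ on the event of the theorem. Thus $\langle f,\hat f\rangle\le1/2$, and $\|\hat f-f\|_2\ge\|f\|_2/2$.

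With unit weights, no other scrambler helps. Let $\Phi=A\mathbf P'$, where the block operator $A$ and the permutation $\mathbf P'$ have any joint law. If $\Sigma$ is an independent uniform permutation, then $\mathbf P'\Sigma$ is uniform and independent of $A$. By averaging, (2) holds in the basis $\Sigma\Psi$ for some fixed $\Sigma$. This covers both practical scramblers of [1].

### 3.2. Bounds for arbitrary decoders

**Theorem 2** *If the SBHE has a $\mu$-universal decoder, then*

$$M\ge\max\Big\{K,\ \frac B2,\ \frac N{4B}\min\{1,K\mu^2\}\Big\}. \tag{3}$$

*If, in addition, $\mu=1$ and $N/B\ge(2N/K)^3$, then*

$$M\ge\min\Big\{\frac N4,\ \frac N{72B}\cdot\frac{\log^2(N/B)}{\log(2N/K)}\Big\}. \tag{4}$$

*Proof.* Let $V$ be the span of at most $K$ columns of a $\mu$-dense basis, and draw a Gaussian signal in $V$. If $\Phi$ is not injective on $V$, the conditional law of the signal given $(\Phi,y)$ has no atoms, so every decoder fails almost surely. Therefore $\Phi$ must be injective on $V$ with probability at least $1/2$. This gives $M\ge K$.

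Take $\Psi=H_N$ and let $V$ consist of the constant images. Only $N/B$ rows of $\mathbf W$ have nonzero sum, and the probability of selecting one of them is at most $M/B$. Hence $M\ge B/2$.

Next let $L$ be the least power of two with $L\ge\max\{K,\mu^{-2}\}$. Let $V$ be spanned by the first $K$ columns of $I_{N/L}\otimes H_L$. These columns are supported on $L$ pixels. Each pixel lies in a sampled block with probability at most $MB/N$, and injectivity requires at least $K$ of them to do so. Markov's inequality gives $LMB/(NK)\ge1/2$, which completes (3).

For (4), take $\Psi=I$ and let $V$ be a $K$-dimensional coordinate subspace. Suppose (4) fails. The hypotheses and (3) give $M\ge K\ge2N^{2/3}\ge32$. Put $\Lambda=\log(N/B)$ and $\lambda=\log(2N/K)$. Let $d$ be the largest power of two not exceeding $\min\{B,\Lambda/(3\lambda)\}$.

Since $H_B=H_{B/d}\otimes H_d$, the indicator of the first $d$ positions of a block is seen by only $B/d$ rows. Call the block *bad* if the scrambled support contains those $d$ positions and none of those rows is selected. A bad block prevents injectivity.

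Consider first an independent model. Each position belongs to the support with probability $K/(2N)$, and each row is selected with probability $2M/N$. The support condition then has probability $e^{-\lambda d}\ge e^{-\Lambda/3}$.

The row condition has probability $(1-2M/N)^{B/d}$. If $d=B$, this is at least $1/2\ge e^{-\Lambda/3}$. Otherwise $d>\Lambda/(6\lambda)$, and it is at least $e^{-4MB/(Nd)}\ge e^{-\Lambda/3}$. There are $e^\Lambda$ independent blocks, so the probability that none is bad is at most $\exp(-e^{\Lambda/3})\le e^{-2}$.

By Chernoff's bounds, the independent model has at most $K$ support positions and at least $M$ rows, except with probability $e^{-K/6}+e^{-M/4}$. Enlarging the support and discarding rows at random produces the original model and preserves bad blocks. The probability of injectivity is thus at most $e^{-2}+e^{-5}+e^{-8}<1/2$, a contradiction. ∎

The invisible vectors used for (4) are Walsh versions of the classical Dirac comb [13, 14]. The term $B/2$ shows that, when $B$ is close to $N$, the bound in [1] needs a proviso about constant images. The need to measure the mean is noted in [2].

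## 4. RECONSTRUCTION UNDER LEVERAGE CONSTRAINTS

For an orthogonal matrix $U$ and an index set $T$, define

$$\kappa_U(T)=N\max_u\sum_{j\in T}U_{uj}^2.$$

This is $N$ times the squared cumulative coherence considered in [2]. We first show that scrambling makes it small. We then show that it alone controls recovery, whatever the signs of the signal and the size of the columns outside $T$.

### 4.1. Leverage of the scrambled rows

**Lemma 1** *Let $\Psi$ be $\mu$-dense, let $|T|\le K$, and put $U=\mathbf W\mathbf P\Psi$. With probability at least $1-N^{-3}$,*

$$\kappa_U(T)\le\kappa_*:=C_0\Big(K+B+\frac NB\min\{\log N,\ K\mu^2\log^2N\}\Big). \tag{5}$$

*Proof.* Each row of $\mathbf W\mathbf P$ equals $B^{-1/2}(1_{I^+}-1_{I^-})$. Each of $I^+$ and $I^-$ is uniformly distributed among the sets of a prescribed size $n\le B$. It therefore suffices to bound $\|\Psi_T^T1_I\|_2$ for such a set $I$.

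Replace $1_I$ by a vector $\xi$ of independent Bernoulli variables with mean $q=n/N$. The event $\sum_i\xi_i=n$ has probability at least $1/(N+1)$, so conditioning on it multiplies failure probabilities by at most $N+1$. We have

$$\|\Psi_T^T\xi\|_2\le q\sqrt N+Y,\qquad Y=\|\Psi_T^T(\xi-q\mathbf 1)\|_2,\qquad \mathbb EY^2\le qK.$$

The function $Y$ is convex and 1-Lipschitz in $\xi$, so (T1) applies. Writing the norm as a supremum over unit vectors, (T2) also applies, with $\sigma^2=q$ and $b=\mu\sqrt K$. Together they show that, except with probability $N^{-7}$,

$$Y^2\le C\big(qK+\min\{\log N,\ q\log N+K\mu^2\log^2N\}\big).$$

Take a union bound over the $2N$ sets $I^\pm$, multiply by $N/B$, and use $q\le B/N$. This gives (5) with an extra additive term $C\log N$. That term is absorbed, because $N/B\ge1$ and $B+(N/B)\mu^2\log^2N\ge2\log N$. ∎

### 4.2. Approximate recovery

**Theorem 3** *Fix an orthogonal matrix $U$, a vector $f$, and a set $T$ with $|T|\le K$ and $\kappa_U(T)\le\kappa$, where $1\le\kappa\le N$. Observe $M$ distinct, uniformly chosen entries of $Uf$. There are decoders, which know $U,K,\kappa$ but not $T$, with the following guarantees.*

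*(a) For an integer $R\ge1$, if $M\ge CR\kappa\log(eN/\kappa)$, then*

$$\big(\mathbb E\|\hat f-f\|_2^2\big)^{1/2}\le4\|f_{T^c}\|_2+2^{-R}\|f\|_2.$$

*(b) For $0<\beta<1$, if $f$ is supported on $T$ and*

$$M\ge C\kappa\log(eN/\kappa)\log(2K/\beta),$$

*then $\hat f=f$ with probability at least $1-\beta$.*

*The first decoder solves $R$ linear programs in $N$ variables. The second solves $O(K\log(2K/\beta))$ such programs and at most $K+1$ least-squares problems.*

The method combines model-based thresholding [15] with medians of fresh estimates, as in [16, 17]. Our model is the polytope

$$\mathcal C=\Big\{w\in[0,1]^N:\ \sum_jw_jU_{uj}^2\le\frac\kappa N\ \text{ for every row }u\Big\}.$$

It contains $1_T$. Put $m=\lceil612\kappa\rceil$ and $k=1+\lceil\log_4(N/\kappa)\rceil$, and let $U_u$ denote row $u$ of $U$. One *round* updates an estimate $g$ as follows.

1. Take $2k+1$ fresh groups, each consisting of $m$ independent uniform row indices. For each group compute
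$$\frac Nm\sum_{u\text{ in the group}}U_u^T\big((Uf)_u-U_ug\big).$$
2. Let $z$ be the coordinatewise median of these vectors, and put $v=g+z$.
3. Find $w\in\mathcal C$ maximizing $\sum_jw_jv_j^2$, with a fixed rule for ties. Return $g'_j=w_jv_j$.

When all entries of $U$ have equal modulus, the constraints reduce to $\sum_jw_j\le\kappa$, and Step 3 is essentially hard thresholding. For the SBHE, they also prevent the selected coefficients from concentrating in one block.

*Proof of (a).* Condition on $g$, and put $r=f-g$ and $e=v-f$. Each group gives an unbiased estimate of $r_j$, with variance at most

$$\sigma_j^2=\frac Nm\sum_uU_{uj}^2(Ur)_u^2.$$

Individual variances may be large. However, orthogonality and the definition of $\mathcal C$ give

$$\sum_j\sigma_j^2=\frac Nm\|r\|_2^2,\qquad \sum_jw_j\sigma_j^2\le\frac\kappa m\|r\|_2^2\quad\text{for all }w\in\mathcal C. \tag{6}$$

If $e_j^2>t\sigma_j^2$, then at least $k+1$ groups have an error that large. By Chebyshev's inequality and independence, this has probability at most $(4/t)^{k+1}$. Consequently,

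$$\mathbb E(e_j^2-16\sigma_j^2)_+\le\sigma_j^2\int_{16}^\infty(4/t)^{k+1}dt\le\frac\kappa N\sigma_j^2.$$

Define $\eta^2=\max_{w\in\mathcal C}\sum_jw_je_j^2$. By (6),

$$\mathbb E\eta^2\le\frac{16\kappa}m\|r\|_2^2+\sum_j\mathbb E(e_j^2-16\sigma_j^2)_+\le\frac{17\kappa}m\|r\|_2^2\le\frac{\|r\|_2^2}{36}. \tag{7}$$

Now let $w$ be the maximizer in Step 3, and put $\tau=\|f_{T^c}\|_2$. Comparing $w$ with $1_T$ yields

$$\sum_{j\in T}(1-w_j)v_j^2\le\sum_{j\notin T}w_jv_j^2\le(\tau+\eta)^2.$$

Also $\|e_T\|_2\le\eta$, so $\sum_{j\in T}(1-w_j)f_j^2\le(\tau+2\eta)^2$. Since $f_j-g'_j=(1-w_j)f_j-w_je_j$, we obtain

$$\|f-g'\|_2\le\tau+(\tau+2\eta)+\eta=2\tau+3\eta.$$

Combine this with (7), apply Minkowski's inequality, and iterate. From any starting point $g_0$ fixed before the rounds are drawn, $R$ rounds give

$$\big(\mathbb E\|g_R-f\|_2^2\big)^{1/2}\le4\tau+2^{-R}\|g_0-f\|_2. \tag{8}$$

Taking $g_0=0$ proves (a), using $R(2k+1)m$ draws. ∎

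### 4.3. Exact recovery

Inequality (8) does not by itself give exact recovery, since the nonzero coefficients may have arbitrarily different magnitudes. We therefore reuse the rounds, restarting only from a short list of points that is independent of them. Analyzing an idealized run in this way is related to the treatment of matching pursuit in [18].

*Proof of (b).* We may take $T=\operatorname{supp}f$. Reserve $m_0=\lceil10\kappa\log(4K/\beta)\rceil$ draws, and let $A_0$ consist of the corresponding rows of $U$, scaled by $\sqrt{N/m_0}$. By (T3), with probability at least $1-\beta/2$,

$$\tfrac12\|h\|_2^2\le\|A_0h\|_2^2\le\tfrac32\|h\|_2^2\quad\text{for all }h\text{ supported on }T. \tag{9}$$

Condition on reserved draws satisfying (9). Independently, draw the groups for $R=\lceil\log_4(384K^4/\beta)\rceil$ rounds.

Starting with $S=\emptyset$, the decoder repeats the following steps at most $K+1$ times.

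1. Compute the vector $g_S$ supported on $S$ that minimizes $\|A_0g_S-A_0f\|_2$. If the residual is zero, return $g_S$.
2. Run the $R$ rounds from $g_S$, always with the same groups, and call the result $\tilde f$.
3. List the numbers $|\tilde f_j|$, $j\notin S$, in decreasing order, followed by a zero. Add to $S$ the indices preceding a largest gap between consecutive entries.

Call $S\subseteq T$ a *head* if $|f_j|>|f_{j'}|$ whenever $j\in S$ and $j'\notin S$. The heads depend only on $f$, and at most $K$ of them differ from $T$.

Fix a head $S\ne T$. Put $a=\max_{j\notin S}|f_j|$ and $\varepsilon=a/(8K)$. Comparing $g_S$ with $f_S$ and using (9), we find

$$\|g_S-f\|_2^2\le3\|f_{T\setminus S}\|_2^2\le3Ka^2.$$

The point $g_S$ is independent of the rounds. By (8) with $\tau=0$, the run from $g_S$ satisfies

$$\mathbb P\{\|\tilde f-f\|_2>\varepsilon\}\le192K^34^{-R}\le\frac\beta{2K}.$$

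Thus, with probability at least $1-\beta/2$, the runs from all heads $S\ne T$ have their respective accuracies $\varepsilon$.

Assume this event, and suppose the decoder is at a head $S\ne T$. By (9) its residual is nonzero. In Step 3, the first listed number is at least $a-\varepsilon$, and at most $K$ numbers exceed $\varepsilon$. The largest gap is therefore at least $(a-2\varepsilon)/K>2\varepsilon$.

Every index preceding this gap has a nonzero true coefficient, strictly larger in modulus than every coefficient after the gap. So the new set is a strictly larger head. Within $K$ enlargements the decoder reaches $S=T$, where $g_S=f$. The total number of draws is $m_0+R(2k+1)m$, as required. ∎

Apply Theorem 3 conditionally on $\mathbf P$, with $\kappa=\min\{N,\kappa_*\}$ from Lemma 1. This gives our bound for the SBHE.

**Theorem 4** *Let $\Psi$ be $\mu$-dense and let $f$ be a fixed $K$-sparse vector. If*

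$$M\ge C\kappa\log(eN/\kappa)\log(2K/\beta),\qquad \kappa=\min\{N,\kappa_*\}, \tag{10}$$

*then the decoder above recovers $f$ from the SBHE with probability at least $1-\beta-N^{-3}$.*

Theorem 3(a) likewise covers compressible signals, with $T$ the set of the $K$ largest coefficients. For instance, if $(N/K)\log N\le B\le K$, then $\kappa_*=O(K)$ in every basis. On the event of Lemma 1, each round then uses only $O(K\log(eN/K))$ measurements.

## 5. COMPARISON OF THE BOUNDS

Let $M_{\rm opt}$ be the least $M$ for which the SBHE has a $\mu$-universal decoder. Let $M_{\ell_1}$ be the least $M$ for which basis pursuit is $\mu$-universal.

**Corollary 1** *Put*

$$D=K+B+\frac NB\min\{1,K\mu^2\},\qquad E=\min\Big\{N,\ \frac NBK\mu^2\Big\}.$$

*Then $cD\le M_{\rm opt}\le CD\log^4N$ and $M_{\ell_1}\ge cE$. If $B\le\mu\sqrt N$, then also $M_{\ell_1}\le CE\log^3N$.*

*Proof.* Note that $M=N$ always suffices. The bounds on $M_{\rm opt}$ follow from Theorems 2 and 4. The lower bound on $M_{\ell_1}$ follows from Theorem 1 when $K\mu^2\ge2$, and from (3) otherwise.

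For the last claim, apply Lemma 1 with $K=1$ to every column. When $B\le\mu\sqrt N$, this gives $N\max U_{uj}^2\le C(\mu^2N/B)\log^2N$ with probability at least $1-N^{-2}$. Now use (T4). ∎

In particular, basis pursuit pays for a non-dense basis in proportion to $K\mu^2$, whereas the cost to the best decoder stops growing at $K\mu^2=1$. We can now say how small $B$ can be when the basis is arbitrary.

**Corollary 2** *Fix $0<\delta\le1/32$. Let $M=\lfloor\delta N\rfloor$, and let $K$ be the largest power of two not exceeding $N/\log^2N$. There is a constant $C_\delta$ such that the following hold for all large $N$.*

*(i) If $C_\delta\log^2N\log\log N\le B\le K$, the decoder of Section 4 is 1-universal.*

*(ii) If $B\le c\log^2N/\log\log N$, no decoder is 1-universal.*

*(iii) If $B<K/32$, no weighted $\ell_p$ decoder with $0\le p\le1$ is 1-universal.*

*Proof.* In (i), $\kappa_*\le3C_0N/(C_\delta\log N\log\log N)$ for large $N$. With $\beta=1/4$, the right side of (10) is then $O(N/C_\delta)$, which is below $M$ for a suitable $C_\delta$.

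In (ii), the hypothesis of (4) holds, with $\log(N/B)\sim\log N$ and $\log(2N/K)\sim2\log\log N$. For small $c$, (4) requires $M\ge N/4$.

In (iii), the probability (2) with $\mu=1$ exceeds $1/2$. ∎

## 6. CONCLUSIONS

The density assumption of [1] cannot be dropped for $\ell_1$ reconstruction, even for one fixed signal. Neither fixed weights nor a different scrambler removes the factor $N/B$. The measurements nevertheless determine the signal, and a decoder with leverage constraints recovers it at the additive rate $K+B+N/B$, up to logarithmic factors.

Our lower bounds concern worst-case bases and signals, so they do not conflict with the wavelet experiments in [1]. Logarithmic gaps remain in Corollary 1, and a gap of order $(\log\log N)^2$ remains in Corollary 2. We have not optimized the constants or tested the decoder numerically.

## 7. REFERENCES

[1] L. Gan, T. T. Do, and T. D. Tran, "Fast compressive imaging using scrambled block Hadamard ensemble," in *Proc. EUSIPCO*, 2008.

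[2] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395.

[4] J. Nelson, E. Price, and M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," arXiv:1211.0986.

[5] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[6] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[7] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789.

[8] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, 1996.

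[9] P. Massart, "About the constants in Talagrand's concentration inequalities for empirical processes," *Ann. Probab.*, vol. 28, 2000.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[11] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[12] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[13] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[14] J. A. Tropp, "On the linear independence of spikes and sines," arXiv:0709.0517.

[15] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[16] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

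[17] V. Nakos, Z. Song, and Z. Wang, "(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless," in *Proc. FOCS*, 2019.

[18] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 53, 2007.
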